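\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\row}{\operatorname{row}}

\title{Tight Approximation Bounds for the Minimax Chamberlin-Courant Rule in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the minimax Chamberlin-Courant rule can be approximated in Euclidean space.
Given voters and $m$ candidates in $\R^d$, the task is to elect $k$ candidates so that every voter has a representative of small rank.
Sonar, Suri and Xue showed that, for fixed $d\ge3$, an $\epsilon$-net always achieves rank $O((m/k)\log k)$.
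We prove that this guarantee cannot be improved efficiently even on very favorable instances.
Already in $\R^3$, it is NP-hard to distinguish elections in which some committee gives every voter a first or second choice from elections in which every committee leaves some voter with rank $\Omega((m/k)\log k)$.
Under the Exponential Time Hypothesis, our construction also determines the approximability in terms of $m$ alone.
For every fixed $d\ge3$, any constant multiple of $m\log\log m/\log m$ is an achievable ratio in polynomial time, and no ratio of smaller order is.
When every candidate is a voter, we show that the known ratio $O(\log k)$ is optimal for fixed $d\ge 3$ unless P${}={}$NP.
\end{abstract}

\section{Introduction}

A multiwinner election selects a committee of $k$ out of $m$ candidates on the basis of the voters' rankings.
Under the Chamberlin-Courant rule~\cite{CC}, each voter is represented by the committee member it likes best.
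The egalitarian, or \emph{minimax}, form of the rule judges a committee by its worst-served voter: the \emph{score} is the largest rank that a voter gives to its own representative.
We would like the score to be small.

Sonar, Suri and Xue~\cite{SSX} studied this rule for Euclidean elections, where voters and candidates are points of $\R^d$ and nearer candidates are preferred.
This is the ordinal counterpart of the $k$-center problem.
They proved that approximating the optimal score within $m^{1-\epsilon}$ is NP-hard for $d\ge2$.
They also used $\epsilon$-nets to compute a committee of score $O(m/k)$ in the plane and $O((m/k)\log k)$ in any fixed higher dimension.
When every candidate is a voter, the latter is an $O(\log k)$-approximation.

The $\epsilon$-net algorithm makes little use of its input.
It need not look at the voters at all, and its guarantee is the same whether the optimal score is $2$ or $m/k$.
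One would expect that an algorithm which does examine the voters could at least save the factor $\log k$ when an excellent committee exists.
We show that, unless P${}={}$NP, no polynomial-time algorithm can do so, even in three dimensions.

\medskip
\noindent{\bf Remark:}
A lower bound on the size of $\epsilon$-nets does not answer this question.
It gives an election in which \emph{all} committees are bad, and on such an election the $\epsilon$-net algorithm is nearly optimal.
We need elections in which a committee of constant score may be hidden, and in which failing to find it costs the full $(m/k)\log k$.

\subsection{Our Results}

Our lower bounds for $d\ge3$ come from one construction (Theorem~\ref{thm:plateau}).
It takes a graph $G$ with $N$ edges that is the union of two linear forests and produces an election in $\R^3$.
For \emph{every} target score from $2$ up to $\Omega((m/N)\log N)$, the smallest committee meeting the target has exactly the size of a minimum vertex cover of $G$.
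We obtain the following for every fixed $d\ge3$.

\begin{enumerate}
\item It is NP-hard to distinguish optimal score at most $2$ from optimal score $\Omega((m/k)\log k)$ (Theorem~\ref{thm:np}).
Thus the $\epsilon$-net algorithm has the best possible approximation ratio in terms of $m$ and $k$, up to a constant factor, unless P${}={}$NP.
The hardness persists if the algorithm may elect $(1+\beta)k$ candidates, for a small constant $\beta>0$.
In the plane, by contrast, such an allowance suffices to reach the optimal score~\cite{SSX}.

\item When every candidate is a voter, it is NP-hard to approximate the score within some constant multiple of $\log k$ (Theorem~\ref{thm:subset}).
For the $r$-Borda rule with fixed $r$ and unrestricted voters, the same holds for $(m/k)\log k$ (Theorem~\ref{thm:borda}).
Both bounds match algorithms of~\cite{SSX}.

\item For every fixed $\epsilon>0$ and large $m$, the ratio $\epsilon\, m\log\log m/\log m$ is achievable in polynomial time.
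Under the Exponential Time Hypothesis (ETH), no ratio $o(m\log\log m/\log m)$ is (Theorem~\ref{thm:eth}).
Under ETH, this replaces the lower bound $m^{1-\epsilon}$ by the exact order of growth.
\end{enumerate}

For comparison, we show that in the plane the ratio $\epsilon\, m/\log m$ is achievable, while $o(m/\log^2m)$ is impossible under ETH (Theorem~\ref{thm:plane}).
These two bounds do not match, but the first shows that under ETH the plane is strictly easier than $\R^3$.

\section{Related Work}

The minimax rule is NP-hard for general preferences and polynomial-time solvable for single-peaked ones~\cite{BSU}.
For Euclidean preferences, the strongest inapproximability result that we know of is that of~\cite{SSX}.
Its proof places large clusters of dummy candidates behind each voter's first few choices.
Implicitly, this gives a gap of $4$ against $\Omega(m/k)$ when $k$ is a small power of $m$.
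We also use dummy clusters.
To gain the logarithm, however, an unserved voter must face $\Omega(\log k)$ clusters out of only $O(k)$, although the committee is free to spend its seats inside them.

Balls in fixed dimension have $\epsilon$-nets of size $O(\frac1\epsilon\log\frac1\epsilon)$~\cite{HW}, and disks have $\epsilon$-nets of size $O(\frac1\epsilon)$~\cite{MSW}.
Pach and Tardos~\cite{PT} used a family of dyadic rectangles to show that the logarithm is needed for halfspaces in $\R^4$.
Recently, Cao, Xiao and Zhao~\cite{CXZ} realized that family by balls in $\R^3$ tangent to a common line.
Their result implies that some elections in $\R^3$ have optimal score $\Omega((m/k)\log k)$, so this existential statement is not new.
We borrow the rectangles and the idea of the counting argument from~\cite{PT}, and the use of balls tangent to a line from~\cite{CXZ}, where positions along the line are also encoded by rapidly decreasing place values.
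What we add is a realization by an arbitrarily small perturbation of \emph{prescribed} balls, together with two families of such balls that encode a hard graph.

Hardness results for geometric hitting set concern the number of points needed to hit fixed ranges.
Chan and Grant~\cite{CG} proved APX-hardness for halfspaces in $\R^4$.
Elbassioni, Gajjala and Ray~\cite{EGR} ruled out every constant factor for halfspaces in $\R^6$, by a reduction from Unique Games.
Our problem instead asks how far the ranges must be \emph{enlarged} before $k$ points suffice.
Encoding vertex cover by two linear orders is a familiar device in this area~\cite{CG,AGM}.

\section{Preliminaries}
\label{sec:prelim}

A \emph{$d$-Euclidean election} $E=(\C,V)$ consists of $m$ candidates and a set of voters, given as rational points of $\R^d$.
Each voter $v$ orders the candidates by increasing distance, and $\sigma_v(c)$ is the rank of $c$ in this order.
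A committee $T\subseteq\C$ has score
\[
\sigma(T)=\max_{v\in V}\ \min_{c\in T}\ \sigma_v(c),
\]
and $\sigma^\star$ is the least score of a size-$k$ committee.
As in~\cite{SSX}, several candidates may share a location.
Our arguments hold for every way of breaking ties, and they survive a small perturbation that makes all locations distinct.
Lower bounds for $\R^3$ carry over to all higher dimensions.
Algorithms are deterministic, and $\log$ denotes the binary logarithm.

We use the following result~\cite[Theorem 3]{SSX}.
For fixed $d$, one can compute in polynomial time a size-$k$ committee of score $O((m/k)\log 2k)$, and of score $O(m/k)$ if $d=2$.

Let $\tau(G)$ be the size of a minimum vertex cover of $G$.
ETH states that, for some $\gamma>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\gamma n})$.
We need three known facts about deciding whether $\tau(G)\le k$ for a graph with $N$ edges.
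\begin{enumerate}
\item[(V1)] For some $\beta_0>0$, it is NP-hard to distinguish $\tau(G)\le k$ from $\tau(G)>(1+\beta_0)k$ in graphs of maximum degree three~\cite{AK,BK}.
\item[(V2)] Under ETH, for some $\gamma>0$ there is no $O(2^{\gamma N})$-time algorithm for graphs of maximum degree three~\cite{IPZ,JS}.
\item[(V3)] Under ETH, for some $\gamma>0$ there is no $O(2^{\gamma\sqrt N})$-time algorithm for subgraphs of the triangular lattice, given with their lattice coordinates~\cite[Theorem 29 of the arXiv version]{BBKMZ}.
(There the lattice is drawn as the square grid with one diagonal in each cell.)
\end{enumerate}
Subdividing an edge twice raises $\tau$ by exactly one.
A \emph{linear forest} is a disjoint union of paths.

\begin{observation}\label{obs:forests}
Facts (V1) and (V2) remain true, with a constant $\beta\in(0,\frac12]$ in place of $\beta_0$, for instances $(G,k)$ in which $G$ has no isolated vertices, its edges are given as the disjoint union of two linear forests, and $N/3\le k\le 2N/3$.
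\end{observation}
\begin{proof}
Let $(H,k_0)$ have maximum degree three, $N_0$ edges and no isolated vertices.
We may assume $k_0\le N_0\le3k_0$, since otherwise the answer is evident.
Subdivide every edge twice to obtain $G$, and put $k=k_0+N_0$.
Then $N=3N_0$ and $k\le4k_0$, so the gap survives with $\beta=\min(\beta_0/4,1/2)$.
At each original vertex, put two incident edges (or the only one) into the first forest, whose components are then paths of length at most two.
Each original vertex meets at most one remaining edge, so the remaining edges also form a linear forest.
\end{proof}

\section{Hardness Results}
\label{sec:hard}

Let $G$ be a graph with $N\ge2$ edges and $\nu\le2N$ vertices, none of them isolated.
Suppose its edges are partitioned into linear forests $F_1$ and $F_2$.
Given an integer $m\ge1024N$, we construct an election in $\R^3$ with $m$ candidates.
Put
\[
S=\frac{m\log N}{2048N}.
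\]
We will show that, for $2\le s\le S$, some committee of size at most $k$ has score at most $s$ if and only if $\tau(G)\le k$.

Every vertex becomes a candidate.
Every edge becomes a tight group of voters, all of whom rank its two endpoints first.
The voters of a group differ in the clusters of dummy candidates that they rank next.
A committee that misses an edge can therefore try to serve its voters with dummies.
We arrange that $j$ dummies can rescue at most $j$ edges in this way, so that dummies are no more useful than endpoints.

\paragraph{Fans.}
Let $B_1,\dots,B_M$ be open balls in $\R^3$ with centers $o_1,\dots,o_M$.
They form a \emph{fan} with \emph{apex} $p$ and \emph{axis} $u$, where $u$ is a unit vector, if the following two conditions hold.
\begin{enumerate}
\item[(F1)] For each $j$, the point $p$ is on the boundary of $B_j$, and $o_j-p\perp u$.
\item[(F2)] For each interval $I\subseteq\{1,\dots,M\}$, possibly empty, there is a vector $y_I\perp u$, the \emph{selector} of $I$, such that $2\langle o_j-p,y_I\rangle$ lies in $(1,2)$ for $j\in I$ and is less than $1$ for $j\notin I$.
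\end{enumerate}
Thus all the balls of a fan touch one line at one point.

\paragraph{Vertex gadgets.}
We first represent $G$ by two fans, one for each forest.

\begin{lemma}\label{lem:fans}
One can compute in polynomial time a point $c_x\in\R^3$ for each vertex $x$ and an open ball $B_e$ for each edge $e$ with the following properties.
\begin{enumerate}
\item[(i)] If $x$ is an endpoint of $e$, then $c_x\in B_e$. Otherwise $c_x$ is outside the closure of $B_e$.
\item[(ii)] For $f=1,2$, the balls of $F_f$, suitably ordered, form a fan with an apex $p_f$ and an axis $u_f$. They also contain a common point $h_f$.
\item[(iii)] The points $p_f$ and $h_f$ are outside the closure of every ball of the other fan.
\end{enumerate}
All these points, as well as the centers, axes and selectors, have rational coordinates of $O(\log N)$ bits and are computed along the way.
\end{lemma}

The proof, by explicit coordinates, is in Appendix~\ref{app:fans}.
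We place one \emph{vertex candidate} at each $c_x$.
The points $h_f$ are needed only in Section~\ref{sec:borda}.

\paragraph{Rectangles.}
Let $\ell$ be the least positive multiple of $4$ with $\ell2^\ell\ge4N$. Then
\begin{equation}\label{eq:ell}
\ell\ge\tfrac12\log N\qquad\text{and}\qquad \ell2^\ell\le128N.
\end{equation}
The first bound follows from $4^\ell\ge\ell2^\ell$.
The second is clear for $\ell=4$, and otherwise follows from $\ell2^\ell\le32(\ell-4)2^{\ell-4}$.

Consider pairs $(a,b)$ of words in $\{0,1\}^\ell$, and call $a$ the \emph{column} and $b$ the \emph{row}.
For a \emph{level} $i\in\{1,\dots,\ell\}$ and a word $w\in\{0,1\}^\ell$, define the \emph{rectangle}
\[
R(i,w)=\{(a,b):\ a_j=w_j\text{ for all }j\le i,\ \ b_j=w_j\text{ for all }j\ge i\}.
\]
There are $\ell2^\ell$ rectangles.
A pair $(a,b)$ lies in exactly one rectangle of level $i$ if $a_i=b_i$, and in none otherwise.
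The next lemma is a row-by-row form of the argument of Pach and Tardos~\cite{PT}; compare~\cite[Lemma 2.1]{CXZ}.

\begin{lemma}\label{lem:rows}
Let $D$ be a set of rectangles.
For all but at most $4|D|/\ell$ rows $b$, there is a column $a$ such that $(a,b)$ lies in at least $\ell/2$ rectangles and in no rectangle of $D$.
\end{lemma}
\begin{proof}
Place a token on every word of $\{0,1\}^\ell$ and perform steps $i=1,\dots,\ell$.
In step $i$, consider each pair of words $w,w'$ that differ only in bit $i$.
Exchange their tokens if $R(i,w)$ or $R(i,w')$ belongs to $D$.
Each word always carries one token, and each rectangle of $D$ causes at most one exchange.
So there are at most $2|D|$ token moves in all, and at most $4|D|/\ell$ tokens move more than $\ell/2$ times.

Take any other token, and suppose that it starts at $b$ and ends at $a$.
Just before step $i$ it is at $w=(a_1,\dots,a_{i-1},b_i,\dots,b_\ell)$.
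If it moves in step $i$, then $a_i\ne b_i$, and no rectangle of level $i$ contains $(a,b)$.
If it stays, then the unique rectangle of level $i$ containing $(a,b)$ is $R(i,w)$, which is not in $D$.
The token stays in at least $\ell/2$ steps.
\end{proof}

\paragraph{Edge gadgets and dummy gadgets.}
We carry out the following construction for each of the two fans, using a separate copy of the rectangles for each.
Let the fan have apex $p$ and axis $u$.
List its edges in fan order as $e_1,\dots,e_M$, and write $o_e$ for the center of $B_e$.

Define $\row(e_j)$ to be the word $b$ with $\sum_i b_i2^{i-1}=\lfloor4(j-1)/\ell\rfloor$.
This word exists because $4M\le\ell2^\ell$, and each row receives at most $\ell/4$ edges.
Let $I(i,w)$ be the set of indices $j$ for which $\row(e_j)$ agrees with $w$ in positions $i,\dots,\ell$.
These are the most significant positions, so $I(i,w)$ is an interval.

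Let $\theta=N^{-c_1}\le\frac18$, where $c_1$ is a sufficiently large absolute constant integer.
For each edge $e$ of the fan and each column $a$, we place a voter at
\[
v(e,a)=o_e+\xi_a u,\qquad \xi_a=4\sum_{j\le\ell}a_j\theta^j .
\]
For each rectangle $R(i,w)$ we create a \emph{site}
\[
z(i,w)=p+\zeta_{i,w}\,u+\theta^{2i}\,y_{I(i,w)},\qquad \zeta_{i,w}=4\sum_{j\le i}w_j\theta^j+\theta^i .
\]
By~\eqref{eq:ell}, the two fans together have at most $32N^2$ voters and at most $256N$ sites.
We distribute $m-\nu$ \emph{dummy candidates} among the sites as evenly as possible.
Since $m\ge1024N$, each site receives at least
\begin{equation}\label{eq:weight}
\left\lfloor\frac{m-2N}{256N}\right\rfloor\ge\frac{m}{512N}
\end{equation}
dummies.
This completes the election, and it can be written down in time polynomial in $m$.

For a voter $v=v(e,a)$, define the \emph{depth} of a point $X$ by
\[
\dep_v(X)=|o_e-p|^2-|X-v|^2 .
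\]
The voter ranks the candidates by decreasing depth.

\begin{lemma}\label{lem:lists}
For the voter $v=v(e,a)$, the candidates of positive depth are exactly the two endpoints of $e$ and the dummies at those sites $z(i,w)$ of its own fan for which $(a,\row(e))\in R(i,w)$.
The two endpoints are ranked first and second.
\end{lemma}
\begin{proof}
Consider a site $z=z(i,w)$ of the voter's own fan.
Write $y=y_{I(i,w)}$, $\zeta=\zeta_{i,w}$ and $\lambda=2\langle o_e-p,y\rangle$.
Both $o_e-p$ and $y$ are orthogonal to $u$, so
\begin{equation}\label{eq:depth}
\frac{\dep_v(z)}{\theta^{2i}}=\lambda-\left(\frac{\zeta-\xi_a}{\theta^i}\right)^2-\theta^{2i}|y|^2 .
\end{equation}
Since $\lambda<2$, we always have $\dep_v(z)<2\theta^2$.
We will use the tail bound $4\sum_{j'>j}\theta^{j'}\le8\theta^{j+1}\le\theta^j$.

Suppose that $a$ and $w$ first differ in a position $j\le i$. Then
\[
|\zeta-\xi_a|\ge4\theta^j-\theta^i-8\theta^{j+1}\ge2\theta^j\ge2\theta^i,
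\]
and~\eqref{eq:depth} is negative.

Suppose instead that $a$ and $w$ agree in positions $1,\dots,i$.
Then $(\zeta-\xi_a)/\theta^i\in[1-8\theta,1]$, so~\eqref{eq:depth} differs from $\lambda-1$ by at most $16\theta+\theta^2|y|^2$.
By (F2) and Lemma~\ref{lem:fans}, $\lambda-1$ is a nonzero rational of $O(\log N)$ bits, and $|y|\le N^{O(1)}$.
For large $c_1$, therefore, \eqref{eq:depth} has the sign of $\lambda-1$.
By (F2), it is positive exactly when $\row(e)$ agrees with $w$ in positions $i,\dots,\ell$.
This proves the claim for the sites of the voter's own fan.

For the remaining candidates, consider first the limit $\theta=0$.
There $v=o_e$, the points of positive depth form the ball $B_e$, and every site of the other fan coincides with that fan's apex.
By Lemma~\ref{lem:fans}, the endpoints of $e$ have positive depth, while the other vertex candidates and the other apex have negative depth.
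These depths are nonzero rationals of $O(\log N)$ bits, so their absolute values are at least $N^{-O(1)}$.
Passing to the actual value of $\theta$ changes them by at most $\theta N^{O(1)}$.
For large $c_1$, the signs are preserved and the endpoints keep depth greater than $2\theta^2$.
Hence the endpoints precede all other candidates.
\end{proof}

\paragraph{The ``if'' part.}
By Lemma~\ref{lem:lists}, the first two choices of every voter are the endpoints of an edge.
So every vertex cover of $G$ is a committee of score at most $2$.

\paragraph{The ``only if'' part.}
We prove a slightly stronger statement, which we will use again.

\begin{lemma}\label{lem:sound}
Let $T$ be a committee with $|T|<\tau(G)$.
Then some voter has more than $S$ candidates of positive depth, none of which is in $T$.
In particular, $\sigma(T)>S$.
\end{lemma}
\begin{proof}
Let $T_0$ be the set of vertices whose candidates are in $T$.
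For $f=1,2$, let $D_f$ be the set of rectangles of fan $f$ that have one of their dummies in $T$.
Then $|T_0|+|D_1|+|D_2|\le|T|$.

Call an edge of $F_f$ \emph{rescued} if its row is one of the exceptional rows of Lemma~\ref{lem:rows} for $D_f$.
At most $(\ell/4)\cdot4|D_f|/\ell=|D_f|$ edges of $F_f$ are rescued.
If $T_0$ covered all the other edges, then adding one endpoint of each rescued edge would give a vertex cover of size at most $|T|<\tau(G)$.
So some edge $e$, say in $F_f$, is neither rescued nor covered by $T_0$.

Choose a column $a$ such that $(a,\row(e))$ lies in at least $\ell/2$ rectangles and in no rectangle of $D_f$.
By Lemma~\ref{lem:lists}, no member of $T$ has positive depth for $v(e,a)$.
By~\eqref{eq:ell} and~\eqref{eq:weight}, the number of candidates of positive depth is at least
\[
2+\frac\ell2\cdot\frac m{512N}>\frac{m\log N}{2048N}=S.\qedhere
\]
\end{proof}

We have proved the following theorem.

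\begin{theorem}\label{thm:plateau}
Let $G$ be a graph without isolated vertices whose $N\ge2$ edges are given as the disjoint union of two linear forests, and let $m\ge1024N$.
In time polynomial in $m$, one can construct a $3$-Euclidean election with $m$ candidates and $O(N^2)$ voters in which some committee of size $\tau(G)$ has score at most $2$, and every smaller committee has score greater than $m\log N/(2048N)$.
\end{theorem}

For example, let $G$ be a matching with $k$ edges.
Then the loss of a single seat raises the optimal score from at most $2$ to $\Omega((m/k)\log k)$, the largest order possible in fixed dimension.
Applying the theorem to hard graphs gives our main hardness result.

\begin{theorem}\label{thm:np}
There are constants $c_0,\beta>0$ such that, for every $d\ge3$, it is NP-hard to distinguish the following cases for a $d$-Euclidean election with $m$ candidates and a number $k$:
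\begin{enumerate}
\item[(a)] some committee of size $k$ has score at most $2$;
\item[(b)] every committee of size at most $(1+\beta)k$ has score greater than $c_0(m/k)\log k$.
\end{enumerate}
This holds even if $m=\mu(k)$, for any fixed polynomially bounded, polynomial-time computable integer function $\mu$ with $\mu(k)\ge3072k$.
\end{theorem}
\begin{proof}
Take a gap instance $(G,k)$ from Observation~\ref{obs:forests}.
Since $k\le N\le3k$, we may apply Theorem~\ref{thm:plateau} with $m=\mu(k)$, and $S\ge m\log k/(6144k)$.
If $\tau(G)\le k$, then (a) holds.
If $\tau(G)>(1+\beta)k$, then (b) holds with $c_0=1/6144$.
\end{proof}

Since $\sigma^\star\ge1$, the $\epsilon$-net algorithm is an $O((m/k)\log k)$-approximation for $k\ge2$.
By Theorem~\ref{thm:np}, the ratio $\frac{c_0}2(m/k)\log k$ is NP-hard to achieve.

\subsection[Hardness when every candidate is a voter]{Hardness when $\C\subseteq V$}

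If every candidate is a voter, the $\epsilon$-net algorithm has ratio $O(1)$ in the plane and $O(\log k)$ in each fixed dimension $d\ge3$~\cite[Corollary 2]{SSX}.
We show that this difference is inherent.

\begin{theorem}\label{thm:subset}
There is a constant $s$ such that, for every $d\ge3$, it is NP-hard to distinguish $\sigma^\star\le s$ from $\sigma^\star>\frac12\log k$ in $d$-Euclidean elections with $\C\subseteq V$ and committee size $k$.
\end{theorem}
\begin{proof}
Take a gap instance $(G,k_1)$ from Observation~\ref{obs:forests}, and apply Theorem~\ref{thm:plateau} with $m=1024N\le3072k_1$.
Add a new voter at every candidate, and set $k=\lfloor(1+\beta)k_1\rfloor\le N$.

New voters cannot lower the score.
So if $\tau(G)>(1+\beta)k_1$, every size-$k$ committee has score greater than $S=\frac12\log N\ge\frac12\log k$.

Now suppose that $\tau(G)\le k_1$.
We serve the new voters by the standard sampling argument for dominating sets~\cite{AS}.
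Fix an integer $s\ge2$ with $3072(1+\ln s)/s\le\beta$; we may assume $m\ge s$.
Select each candidate independently with probability $(\ln s)/s$.
A new voter has none of its first $s$ choices selected with probability at most $1/s$, and in that event we also select its first choice.
The expected number of selected candidates is at most $m(1+\ln s)/s\le\beta k_1$.
So some set of at most $\lfloor\beta k_1\rfloor$ candidates gives every new voter rank at most $s$.
Together with a minimum vertex cover, it forms a committee of size at most $k$ and score at most $s$.
\end{proof}

\subsection[Hardness for the r-Borda rule]{Hardness for the $r$-Borda Rule}

Under the $r$-Borda rule, a voter's score is the sum of the ranks of its $r$ favorite committee members, and the committee's score is again the maximum over the voters.
In fixed dimension, score $O((r^2m/k)\log k)$ is achievable in polynomial time~\cite[Theorem 6]{SSX}.
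For fixed $r$, this also gives the best possible order for the approximation ratio.

\begin{theorem}\label{thm:borda}
For every fixed $r\ge2$ and $d\ge3$, it is NP-hard to distinguish $d$-Euclidean elections in which some size-$k$ committee has $r$-Borda score at most $r(r+3)/2$ from those in which every size-$k$ committee has $r$-Borda score $\Omega((m/k)\log k)$.
\end{theorem}
\begin{proof}
Take a gap instance $(G,k_1)$ from Observation~\ref{obs:forests}; we may assume $\beta k_1\ge2r$.
Construct the election of Theorem~\ref{thm:plateau} with any admissible number of candidates that is polynomial in $N$.
Add $r-1$ \emph{hub} candidates at each of the points $h_1,h_2$ of Lemma~\ref{lem:fans}, and set $k=k_1+2(r-1)$.
The last paragraph of the proof of Lemma~\ref{lem:lists} applies to the hubs as well.
For each voter, the hubs of its own fan have depth greater than $2\theta^2$, and the other hubs have negative depth.

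If $\tau(G)\le k_1$, elect a vertex cover and all the hubs.
Every voter then has at least $r$ members among its first $r+1$ choices, so its score is at most $2+\dots+(r+1)=r(r+3)/2$.

If $\tau(G)>(1+\beta)k_1\ge k$, apply Lemma~\ref{lem:sound} to the non-hub members of any size-$k$ committee.
We obtain a voter with more than $S$ candidates of positive depth, for whom at most $r-1$ committee members have positive depth.
Its $r$-th favorite member has rank greater than $S=\Omega((m/k)\log k)$.
\end{proof}

\section[Approximation using nets and branching]{Approximation using $\epsilon$-nets and Branching}

We now measure the approximation ratio in terms of $m$ alone.
The ratio of the $\epsilon$-net algorithm is worst when $k$ and $\sigma^\star$ are both small.
In that case the usual bounded search tree for hitting set~\cite{CFK} finds an optimal committee quickly.

\begin{lemma}\label{lem:branch}
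Fix $d\ge2$.
Given a $d$-Euclidean election, a committee size $k$ and an integer $L\ge2$, one can compute an $O((m/L)\log L)$-approximation in time $2^L$ times a polynomial in the input size.
For $d=2$, the ratio is $O(m/L)$.
\end{lemma}
\begin{proof}
To test whether $\sigma^\star\le s$, find a voter with none of its first $s$ choices elected, branch on which of them to elect, and recurse to depth $k$.
The search tree has at most $s^k$ leaves.
We run this test for every $s\le m$ with $s^k\le2^L$.
We also compute the $\epsilon$-net committee, and return the best committee found.

If $(\sigma^\star)^k\le2^L$, the result is optimal.
Otherwise $k\sigma^\star\ge k\log\sigma^\star>L$.
The function $\log(2x)/x$ decreases for $x\ge2$, so the ratio is at most a constant times
\[
\frac{m\log2k}{k\sigma^\star}\le\frac{m\log(2k\sigma^\star)}{k\sigma^\star}\le\frac{m\log2L}{L}.
\]
For $d=2$, it is $O(m/(k\sigma^\star))=O(m/L)$.
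\end{proof}

Theorem~\ref{thm:plateau} shows that this simple combination is optimal for $d\ge3$.
Here it matters that the committee size in our reduction is linear in the size of the graph.

\begin{theorem}\label{thm:eth}
Fix $d\ge3$.
For every fixed $\epsilon>0$, there is a polynomial-time algorithm that approximates the optimal score of $d$-Euclidean elections within $\epsilon\, m\log\log m/\log m$ for all sufficiently large $m$.
Under ETH, no polynomial-time algorithm has ratio $o(m\log\log m/\log m)$, even on instances with $\sigma^\star\le2$.
\end{theorem}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:branch} with $L=\lceil A\log m\rceil$, where $A$ is a large constant depending on $\epsilon$ and $d$.

For the lower bound, suppose that a polynomial-time algorithm has ratio $\rho(m)=o(m\log\log m/\log m)$ whenever $\sigma^\star\le2$.
Fix any rational $\gamma\in(0,\frac12)$.
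Given $(G,k)$ as in Observation~\ref{obs:forests}, apply Theorem~\ref{thm:plateau} with $m=2^{\lceil\gamma N\rceil}$.
For large $N$ we have $m\ge1024N$ and
\[
\frac{m\log\log m}{\log m}\le\frac{m\log N}{\gamma N}=\frac{2048}{\gamma}\,S .
\]
Hence $2\rho(m)\le S$ for all large $N$.

Run the algorithm with committee size $k$.
If $\tau(G)\le k$, it returns a committee of score at most $2\rho(m)\le S$.
If $\tau(G)>k$, no such committee exists.
We have thus decided whether $\tau(G)\le k$ in time $m^{O(1)}=2^{O(\gamma N)}$, where the constant in the exponent does not depend on $\gamma$.
For small $\gamma$, this contradicts (V2).
\end{proof}

\subsection{Elections in the Plane}

In two dimensions, the same approach gives bounds that differ by a factor of $\log m$.

\begin{theorem}\label{thm:plane}
For every fixed $\epsilon>0$, there is a polynomial-time algorithm that approximates the optimal score of $2$-Euclidean elections within $\epsilon\, m/\log m$ for all sufficiently large $m$.
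Under ETH, no polynomial-time algorithm has ratio $o(m/\log^2m)$.
\end{theorem}
\begin{proof}
The upper bound again follows from Lemma~\ref{lem:branch}.

For the lower bound, take an instance from (V3), delete its isolated vertices, and draw it with edges of length $3$.
Subdivide every edge twice and adjust the budget.
This gives an equivalent instance $(G,k)$, only linearly larger, in which $G$ is a subgraph of the unit triangular lattice.
Let $G$ have $N$ edges, and let $m\ge6N$.

Place a candidate at every vertex of $G$ and a voter at the midpoint of every edge.
To each subdivision vertex attach a site at distance $0.1$, in a direction perpendicular to its two edges.
Distribute the remaining candidates evenly among these sites as dummies.
Each site receives at least $\lfloor(m-2N)/N\rfloor\ge m/(2N)$ of them.

Consider the voter of an edge $e$.
The endpoints of $e$ are at distance $1/2$.
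The sites attached to them, of which there is at least one, are at distance $\sqrt{0.26}$.
All other candidates are at distance at least $\sqrt3/2-0.1$.
These gaps are constant, so we may round the coordinates to rationals.
Every vertex cover has score at most $2$.
Conversely, a committee of score at most $m/(2N)$ contains, for each edge, an endpoint or a dummy attached to an endpoint.
Replacing each dummy by its vertex gives a vertex cover that is no larger.

Now put $m=2^{\lceil\gamma\sqrt N\rceil}$, so that $m/\log^2m\le m/(\gamma^2N)$.
As in the proof of Theorem~\ref{thm:eth}, an algorithm with ratio $o(m/\log^2m)$ would decide whether $\tau(G)\le k$ in time $2^{O(\gamma\sqrt N)}$ for every $\gamma>0$.
This contradicts (V3).
\end{proof}

\section{Concluding Remarks}

We determined the approximability of the minimax Chamberlin-Courant rule in every fixed dimension $d\ge3$.
Unless P${}={}$NP, the best ratio has order $(m/k)\log k$ in general and order $\log k$ when $\C\subseteq V$.
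Under ETH, the threshold in terms of $m$ alone is $m\log\log m/\log m$.

We did not close the gap between $m/\log^2m$ and $m/\log m$ in the plane.
An algorithm that finds a size-$k$ committee of score at most $s$, if one exists, in time $2^{O(\sqrt{ks})}$ times a polynomial would show that the lower bound is the right one.
It would also be interesting to know how large the constant $\beta$ of Theorem~\ref{thm:np} can be.
It must be less than $1$, because when $\sigma^\star\le2$ a maximal matching among the voters' top pairs gives score at most $2$ with $2k$ seats.

\begin{thebibliography}{99}\small

\bibitem{AGM} A.~Agrawal, S.~Govindarajan and N.~Misra. Vertex cover gets faster and harder on low degree graphs. arXiv:1404.5566, 2014.

\bibitem{AK} P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science} 237, 2000.

\bibitem{AS} N.~Alon and J.~H.~Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.

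\bibitem{BBKMZ} M.~de Berg, H.~L.~Bodlaender, S.~Kisfaludi-Bak, D.~Marx and T.~C.~van der Zanden. A framework for exponential-time-hypothesis-tight algorithms and lower bounds in geometric intersection graphs. \emph{SIAM Journal on Computing} 49, 2020. arXiv:1803.10633.

\bibitem{BK} P.~Berman and M.~Karpinski. On some tighter inapproximability results. In \emph{ICALP}, 1999.

\bibitem{BSU} N.~Betzler, A.~Slinko and J.~Uhlmann. On the computation of fully proportional representation. \emph{Journal of Artificial Intelligence Research} 47, 2013.

\bibitem{CXZ} X.~Cao, W.~Xiao and W.~Zhao. Tight bounds for strong $\varepsilon$-nets for three-dimensional balls and axis-parallel ellipses. arXiv:2612.15139, 2026.

\bibitem{CC} J.~R.~Chamberlin and P.~N.~Courant. Representative deliberations and representative decisions: proportional representation and the Borda rule. \emph{American Political Science Review} 77, 1983.

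\bibitem{CG} T.~M.~Chan and E.~Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. \emph{Computational Geometry} 47, 2014.

\bibitem{CFK} M.~Cygan, F.~V.~Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{EGR} K.~Elbassioni, R.~Gajjala and S.~Ray. Tight approximation thresholds for geometric stabbing. arXiv:2607.28062, 2026.

\bibitem{HW} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry} 2, 1987.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63, 2001.

\bibitem{JS} D.~S.~Johnson and M.~Szegedy. What are the least tractable instances of max independent set? In \emph{SODA}, 1999.

\bibitem{MSW} J.~Matou\v{s}ek, R.~Seidel and E.~Welzl. How to net a lot with little: small $\varepsilon$-nets for disks and halfspaces. In \emph{SoCG}, 1990.

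\bibitem{PT} J.~Pach and G.~Tardos. Tight lower bounds for the size of epsilon-nets. \emph{Journal of the American Mathematical Society} 26, 2013.

\bibitem{SSX} C.~Sonar, S.~Suri and J.~Xue. Multiwinner elections under minimax Chamberlin-Courant rule in Euclidean space. In \emph{IJCAI}, 2022. Result numbers refer to arXiv:2205.13598.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:fans}}
\label{app:fans}

All vertex candidates will lie very close to the circle of diameter $1$ through $(0,0,0)$ and $(0,1,0)$ in the plane $X_3=0$.
The balls of $F_1$ graze this circle from outside and tell the candidates apart by their positions along it.
The spheres of $F_2$ nearly contain the circle and tell the candidates apart by their much smaller displacements from it.

\paragraph{The points and balls.}
For $f=1,2$, number the vertices $1,\dots,\nu$ so that every edge of $F_f$ joins consecutive numbers.
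This is possible because $F_f$ is a linear forest.
For $e\in F_f$, let $t=t_e$ be the average of the numbers of its endpoints in the $f$-th numbering.
The values $t_e$ are half-integers in $[\frac32,\nu-\frac12]$ and are distinct within a forest.
We order each forest by increasing $t_e$.

Put $\eta=1/(4\nu)$.
If the vertex $x$ has number $i$ in the first numbering and $j$ in the second, define
\[
Y_x=(\eta i,\ 1-\eta^4j^2,\ \eta^4j),\qquad c_x=Y_x/|Y_x|^2 .
\]
Let $B_e=\{X:g_e(X)>0\}$, where
\begin{align*}
g_e(X)&=-1+2\eta tX_1+(\tfrac32-2q)X_2-(\tfrac12-q)|X|^2, & q&=\eta^2(t^2-1), & &\text{if }e\in F_1,\\
g_e(X)&=X_2+2tX_3-(1+q)|X|^2, & q&=\eta^4(t^2-1), & &\text{if }e\in F_2 .
\end{align*}
In both cases $0<q<\frac1{16}$, so the coefficient of $|X|^2$ is negative.
We will see that $B_e$ is nonempty, so it is an open ball, and $g_e<0$ exactly outside its closure.

\paragraph{Incidences.}
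Write $Y=Y_x$.
For $e\in F_2$,
\[
|Y|^2g_e(c_x)=Y_2+2tY_3-(1+q)=\eta^4\bigl(1-(j-t)^2\bigr).
\]
For $e\in F_1$, put $\kappa=\eta^4j^2\le\eta^2/16$. Then
\begin{align*}
|Y|^2g_e(c_x)&=-|Y|^2+2\eta tY_1+(\tfrac32-2q)Y_2-(\tfrac12-q)\\
&=\eta^2\bigl(1-(i-t)^2\bigr)+\kappa\bigl(\tfrac12+2q-\kappa-\eta^4\bigr),
\end{align*}
and the last term has absolute value at most $\kappa\le\eta^2/16$.
The factor $1-(j-t)^2$, respectively $1-(i-t)^2$, equals $\frac34$ if $x$ is an endpoint of $e$ and is at most $-\frac54$ otherwise.
This proves (i).

\paragraph{Apexes and common points.}
Set
\[
p_1=(0,2,0),\quad h_1=(0,\tfrac32,0),\quad u_1=(0,0,1),\qquad
p_2=(0,0,0),\quad h_2=(0,\tfrac12,0),\quad u_2=(1,0,0).
\]
The values of $g_e$ at the four points are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
 & p_1 & h_1 & p_2 & h_2\\\hline
e\in F_1 & 0 & \frac18-\frac34q & -1 & -\frac38-\frac34q\\
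e\in F_2 & -2-4q & -\frac34-\frac94q & 0 & \frac14-\frac14q
\end{array}
\]
This proves (iii).
It also shows that every ball of $F_f$ contains $h_f$ and has $p_f$ on its boundary.
The centers satisfy
\[
o_e-p_1=\frac{(2\eta t,\ 2q-\frac12,\ 0)}{1-2q}\quad(e\in F_1),\qquad
o_e-p_2=\frac{(0,\ 1,\ 2t)}{2(1+q)}\quad(e\in F_2),
\]
so (F1) holds for both forests.

\paragraph{Selectors.}
The empty interval has selector $0$.
A nonempty interval consists of the edges of the forest with $t_-<t_e<t_+$, for some integers $1\le t_-<t_+\le\nu$.
Put $Q(t)=(t-t_-)(t_+-t)$.
Then $0<Q(t_e)\le\nu^2/4$ for the edges in the interval, and $Q(t_e)<0$ for the other edges of the forest.

For $F_2$, take
\[
y=\bigl(0,\ 1-\eta^4(1+t_-t_+),\ \tfrac12\eta^4(t_-+t_+)\bigr)\perp u_2 .
\]
Then
\[
2\langle o_e-p_2,y\rangle=\frac{1-\eta^4(1+t_-t_+)+\eta^4t(t_-+t_+)}{1+q}=1+\frac{\eta^4Q(t)}{1+q}.
\]

For $F_1$, put $\omega=1/(1+4\eta^2(1+t_-t_+))\in(0,1)$, so that $(1-\omega)/4=\omega\eta^2(1+t_-t_+)$.
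Take
\[
y=\bigl(\tfrac12\omega\eta(t_-+t_+),\ -\tfrac12(1+\omega),\ 0\bigr)\perp u_1 .
\]
Then
\[
2\langle o_e-p_1,y\rangle=1+\frac{\omega\eta^2t(t_-+t_+)-\omega q-(1-\omega)/4}{\frac12-q}=1+\frac{\omega\eta^2Q(t)}{\frac12-q}.
\]
In both cases the final fraction has the sign of $Q(t)$.
It is less than $1$ because $\eta^2Q(t)\le\frac1{64}$.
This proves (F2) and completes (ii).

Finally, every coordinate above is a fixed rational function of a bounded number of integers of magnitude $O(N)$.
It therefore has $O(\log N)$ bits and is computable in polynomial time. \qed

\end{document}
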